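# The Price of Not Annotating an Unmeasured Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization over unmeasured variables (UV-DRO) uses human annotations to protect a model against subpopulation shifts in a variable that was never recorded. We determine how much of this robustness depends on the annotations in classification. Let $\tau<1/3$ be the best worst-case error that a model class attains when the unmeasured variable is known. From a dimension-free number of *unannotated* examples, we learn one randomized classifier whose worst-case error is at most $\tau+0.216\,\tau^{1+\sqrt2}+\varepsilon$, simultaneously for every unmeasured variable. The exponent and the leading constant are optimal. They remain optimal for learners who query perfect annotators, until the number of queries is nearly the size of the annotation vocabulary. A different use of human knowledge does help. One question with $J$ possible answers raises the optimal exponent to the root in $(2,3)$ of $(k/2)^J(3-k)(k-1)=1$, and it suffices to ask how large $\tau$ is.

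## 1 Introduction

A classifier that is accurate on its training population can fail on a subpopulation that differs in a variable nobody recorded. Srivastava, Hashimoto and Liang [1] give the example of a heart disease model that never sees whether a patient smokes. They ask annotators to supply a plausible unmeasured variable $c$ for each labeled example $(x,y)$. They then minimize the worst-case loss over subpopulations defined by $(x,c)$. Their benchmark is an oracle that has the true $c$.

This approach has two costs. Its guarantee requires the annotations to align with the true variable, which cannot be checked without measuring that variable. Its estimator also converges at a rate that deteriorates with the dimension of $(x,c)$, and such rates are unavoidable under smoothness assumptions alone [2]. How close to the oracle can we come without these costs, and how many annotations does it take to come closer?

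We answer both questions for the zero-one loss, with any number of labels and any model class of finite VC dimension. Let $\tau$ be the oracle's worst-case error.

- Empirical risk minimization (ERM) already attains $\tau+\tau^2/4+O(\tau^3)$, and this is tight (Proposition 1).
- Randomizing near the decision boundary attains $\tau+C_\star\tau^{1+\sqrt2}$, where $C_\star\approx0.2158$. This needs no annotation and no smoothness (Theorem 1).
- If $c$ takes $V$ values, then $V^{0.99}$ perfect annotations improve neither the exponent nor the constant (Theorem 2).
- One bit of expert advice raises the exponent from $2.414$ to $2.659$. We find the optimal exponent for every finite amount of advice (Theorem 3).

For instance, if the oracle's worst-case error is 20%, the unannotated learner stays below 20.5%.

The key idea is that the adversary can select on $x$ as well as on $c$. Wherever two classifiers disagree, one of them is wrong at least half the time, whatever $c$ may be. The region where a decision is in doubt is therefore small, and a little randomization makes decisions there insensitive to $c$. The remaining influence of $c$ passes through one number, the error level at which an example enters the worst-case group. The term $\tau^{1+\sqrt2}$ is the price of not knowing that number.

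## 2 Problem Statement

### 2.1 Shifts over unmeasured variables

We observe features $x$ and a label $y\in\{1,\dots,K\}$. An *unmeasured variable* is any random variable $c$ jointly distributed with $(x,y)$. A classifier $f$ sees only $x$ and may use independent randomness. Its conditional error is $r_f(x,c)=\Pr[f(x)\ne y\mid x,c]$.

For a subpopulation size $\alpha\in(0,1)$, the UV-DRO risk of [1] is

$$
R_c(f)=\sup_{\substack{0\le w(x,c)\le1\\ \mathbb E w=\alpha}}\frac{\mathbb E[w\,r_f]}{\alpha}
=\min_{\eta\in[0,1]}\Big\{\eta+\frac1\alpha\,\mathbb E(r_f-\eta)_+\Big\}. \tag{1}
$$

The second form is the standard dual [2, 3]. Any minimizing threshold $\eta$ is at most $R_c(f)$. A constant $c$ gives the covariate shift objective of [2], and $c=y$ gives shifts in the joint distribution.

Let $\mathcal H$ be a class of deterministic classifiers whose error sets $\{(x,y):h(x)\neq y\}$ have VC dimension at most $d$, with $d\geq1$. We make the usual measurability assumptions. The oracle error is

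$$\tau_c=\inf_{h\in\mathcal H}R_c(h).$$

This is the value of UV-DRO with the true variable and unlimited data. A learner may output any randomized classifier.

### 2.2 Sampling annotations

In an *annotation query*, the learner chooses a pair $(x,y)$ and receives an independent draw from the true law of $c\mid x,y$. This is the ideal annotator of [1]. Queries may be adaptive and may repeat a pair. The *vocabulary size* $V$ is the number of values that $c$ can take.

### 2.3 Minimizing the average error

When $c=y$, the robust risk is a monotone function of the average error, so ERM is optimal [4]. For other $c$ this fails, but only at second order.

**Proposition 1.** *Let $h$ and $\hat h$ be deterministic classifiers with $\Pr[\hat h(x)\ne y]\le\Pr[h(x)\ne y]+\zeta$. For every $\alpha$ and $c$ such that $\tau=R_c(h)\le1/2$,*

$$R_c(\hat h)\le 2-2\sqrt{1-\tau}+\zeta/\alpha .$$

*For $\zeta=0$, equality is possible for all $\tau\le1/2$ and $\alpha\le1/2$.*

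The proof is in Appendix A.

## 3 Estimation and Optimization

Set

$$k=1+\sqrt2,\qquad C_\star=2^{-1/k}\,k^{-\sqrt2}\approx0.2158 .$$

**Theorem 1.** *For all $\alpha,\varepsilon,\delta\in(0,1)$, there is a learner that takes*

$$n=O\!\left(\frac{d\log\frac{2}{\alpha\varepsilon}+\log\frac2\delta}{\alpha\varepsilon^2}\right)$$

*independent examples $(x,y)$ and outputs a randomized classifier $f$ with the following property. With probability at least $1-\delta$, simultaneously for every unmeasured variable with $\tau_c<1/3$,*

$$R_c(f)\le\tau_c+C_\star\,\tau_c^{1+\sqrt2}+\varepsilon .$$

The constant in $n$ is absolute. The table compares the two guarantees, leaving out sampling error.

| Oracle error $\tau_c$ | ERM (Proposition 1) | Theorem 1 |
|---|---|---|
| 10% | 10.26% | 10.08% |
| 20% | 21.11% | 20.44% |
| 30% | 32.67% | 31.18% |

The learner first forecasts the label distribution and then hedges between the two likeliest labels.

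**Forecasting.** Let $\Delta$ be the simplex of label distributions, with vertices $e_y$. A *forecaster* draws $p\in\Delta$ given $x$, independently of $(c,y)$. We cannot learn the true law of $y\mid x$, but we can pass a finite list of tests, as in outcome indistinguishability [5].

**Lemma 1.** *Let $\phi_1,\dots,\phi_N$ map pairs $(x,p)$ to $[-1,1]^K$, and let $\beta\in(0,1]$. From $n$ examples one can build a forecaster such that, with probability at least $1-\delta$, for every $j$,*

$$\mathbb E\langle\phi_j(x,p),e_y-p\rangle\le\beta\,\mathbb E\|\phi_j(x,p)\|_\infty+\frac{26\log(eN/\delta)}{\beta n}.$$

**Hedging.** Given $p$, number the labels so that $p_1\ge p_2\ge\cdots$, breaking ties by a fixed rule. Write $\psi=1-p_1$ for the forecast error and $g=p_1-p_2$ for the margin. For a *hedging level* $s\in[0,1/2]$, the classifier $f_s$ predicts label 2 with probability

$$q=(s-g/\psi)_+$$

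and label 1 otherwise. We set $q=0$ if $\psi=0$. Its vector of errors, indexed by the true label, is $a=(q,1-q,1,\dots,1)$.

Conditioning on $c$ can replace $p$ by any label distribution $\mu$. The next lemma bounds the excess in (1) by a *linear* function of $\mu$. The expectation of such a function does not depend on $c$.

**Lemma 2.** *Fix $p\in\Delta$, $s\in[0,1/2]$ and $\eta\in[0,1/3]$. Let $b=\mathbf 1-e_j$ be the error vector of a competing label $j$. There is $\phi\in[-1,1]^K$ such that*

1. *$(\langle a,\mu\rangle-\eta)_+-(\langle b,\mu\rangle-\eta)_+\le\langle\phi,\mu\rangle$ for every $\mu\in\Delta$;*
2. *$\langle\phi,p\rangle\le\psi\,\mathbb 1[\psi\ge2/5]\,\big(s^2/4+(\eta-s)_+\big)$;*
3. *$\phi=0$ unless $\langle b,p\rangle\ge2/5$.*

**Finite Sample Estimation.** We use these vectors as the tests in Lemma 1. The excess risk is then controlled by

$$m=\tfrac1\alpha\,\mathbb E\big[\psi\,\mathbb 1[\psi\ge2/5]\big],$$

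which measures the size of the doubtful region and can be estimated from data. Fix $\beta\le1/30$. Let $G$ be a grid of $O(1/\beta)$ points in $[0,1/3]$ that has spacing at most $\beta$ and contains both endpoints.

**Proposition 2.** *Let $S\subset[0,1/2]$ be finite. From $O\big((d\log\frac1{\alpha\beta}+\log\frac{2|S|}\delta)/(\alpha\beta^2)\big)$ examples, one can build a forecaster and a number $\hat m\in G$ such that the following holds with probability at least $1-\delta$. For every $c$ with $\tau_c<1/3$, there is $\eta\in[0,1/3]$ with*

$$\hat m\le\tau_c+O(\beta),\qquad \hat m\le6(\tau_c-\eta)+O(\beta), \tag{2}$$

$$R_c(f_s)\le\tau_c+\hat m\big(s^2/4+(\eta-s)_+\big)+O(\beta)\quad\text{for all }s\in S. \tag{3}$$

*All implied constants are absolute.*

Appendix B proves the two lemmas and the proposition.

**Choosing the Hedging Level.** Bound (3) suggests where the exponent comes from. If $\tau_c$ is of order $m$, hedging wastes about $ms^2$. If $\tau_c$ is a constant factor above $s$, hedging too little costs about $ms$. Setting $ms^2=m^k$ and $ms=s^k$ gives $(k-1)^2=2$.

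To obtain the constant, define $s(m)=2\sqrt{C_\star}\,m^{1/\sqrt2}$. Then

$$m\,s(m)^2/4=C_\star m^k,\qquad m\,(t-s(m))\le C_\star t^k\quad\text{for all }t\ge0, \tag{4}$$

with equality at $t=k\,s(m)/\sqrt2$. The first identity is immediate. For the second, the minimum of $t^k/(t-s)$ over $t>s>0$ is $k^k2^{-1/\sqrt2}s^{\sqrt2}$, attained at $t=ks/\sqrt2$. At $s=s(m)$, this minimum times $C_\star$ equals $C_\star^{k/\sqrt2}k^k2^{1/\sqrt2}m=m$.

*Proof of Theorem 1.* Apply Proposition 2 with $S=s(G)$, which is allowed because $s(1/3)<0.43$. Output $f_s$ with $s=s(\hat m)$.

If $\eta\le s$, then by (2)–(4) the excess risk is at most $C_\star\hat m^k+O(\beta)\le C_\star\tau_c^k+O(\beta)$.

If $\eta>s$, we use $\hat m\le1/3$ and $C_\star3^{1-\sqrt2}<1/6$ to get

$$s^2/4=C_\star\hat m^{\sqrt2}\le\hat m/6\le\tau_c-\eta+O(\beta).$$

The excess risk is then at most $\hat m(\tau_c-s)+O(\beta)\le C_\star\tau_c^k+O(\beta)$, by (4). Take $\beta$ to be a small multiple of $\varepsilon$. ∎

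**Optimization.** The learner above enumerates a cover of $\mathcal H$. Appendix C obtains the same risk guarantee from a cost-sensitive ERM oracle for $\mathcal H$. The time, sample size and number of oracle calls are then polynomial in $d$, $K$, $1/\alpha$, $1/\varepsilon$ and $\log(1/\delta)$.

## 4 Approximation with Crowdsourcing

**Effect of Annotating Examples.** We now give the learner perfect annotators and unlimited labeled data. The guarantee of Theorem 1 still cannot be improved.

**Theorem 2.** *Fix $0\le C<C_\star$, $\theta<1$ and $\tau_0>0$. There are $\alpha,\varepsilon_0>0$, a law of $(x,y)$ on two inputs and two labels, and a class of two classifiers for which the following holds for all large $V$. For every learner that knows this law and makes at most $V^\theta$ annotation queries, some $c$ with at most $V$ values has $\tau_c\le\tau_0$ and*

$$\mathbb E\,R_c(f)\ge\tau_c+C\,\tau_c^{1+\sqrt2}+\varepsilon_0 .$$

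The proof is in Appendix D. Since $\tau_0$ is arbitrary, no larger exponent is attainable with any constant.

The condition $\theta<1$ is sharp. The risk (1) is $1/\alpha$-Lipschitz in the $\ell_1$ distance between laws of $(x,c,y)$. On this instance, a plug-in estimate from $O(V/(\alpha\varepsilon)^2)$ annotated examples therefore attains $\tau_c+\varepsilon$.

Smoothness does not remove the obstacle. We can embed $V$ annotations at mutual distance at least 1 in a unit ball of dimension $O(\log V)$. Every conditional error is then 1-Lipschitz in the embedding. Beating Theorem 1 thus takes a number of annotations exponential in the embedding dimension.

**Eliciting the Severity of the Shift.** Suppose instead that an expert knows the joint law of $(x,c,y)$ and answers one question with $J$ possible answers. This amounts to letting the learner output $J$ classifiers and letting the expert pick one.

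Let $k_J$ be the root in $(2,3)$ of

$$(t/2)^J(3-t)(t-1)=1 .$$

The root exists and is unique, because the logarithm of the left side is strictly concave, vanishes with positive slope at 2, and tends to $-\infty$ at 3. We have $k_1=1+\sqrt2$, $k_2\approx2.659$, $k_4\approx2.875$ and $k_8\approx2.979$.

**Theorem 3.** *Fix $J\ge1$.*

*(a) With the sample size of Theorem 1 plus $O(\log J/(\alpha\varepsilon^2))$, and no annotations, a learner can output classifiers $f^{(1)},\dots,f^{(J)}$ and a partition of $[0,1/3)$ into $J$ possibly empty intervals, with the following property. With probability at least $1-\delta$, for every $j$ and every $c$ whose $\tau_c$ lies in the $j$th interval,*

$$R_c(f^{(j)})\le\tau_c+\tau_c^{k_J}+\varepsilon .$$

*(b) For every $\theta<1$ there is $C>0$ with the following property. For every $\tau_0>0$ there are $\alpha,\varepsilon_0>0$ and a finite binary classification problem such that, for all large $V$, every learner that knows the law of $(x,y)$, makes at most $V^\theta$ annotation queries and outputs $J$ classifiers fails on some $c$. This $c$ has at most $V$ values and $\tau_c\le\tau_0$, and with probability at least $1/(3J+3)$,*

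$$\min_j R_c(f^{(j)})\ge\tau_c+C\,\tau_c^{k_J}+\varepsilon_0 .$$

The proof is in Appendix E. In terms of the exponent, no question is better than asking which of $J$ ranges contains the best attainable worst-case error.

## 5 Related Works and Discussion

The objective and the annotation model are from Srivastava et al. [1]. Duchi, Hashimoto and Namkoong [2] give nonparametric upper and lower bounds when the shifting variables are observed. Li et al. [6] obtain dimension-free bounds for evaluating the risk, in terms of the error of a fitted conditional risk. Theorem 1 needs neither the variable nor an accurate estimate of the conditional risk.

The closest earlier result is that of Hu et al. [4]. They show that ERM minimizes the robust zero-one risk under divergence-bounded shifts of the joint distribution, and they propose latent structure as a way to escape this. Aigner-Horev et al. [7] study the sample complexity of the joint problem, and Zhai et al. [8] show that randomized classifiers can beat ERM on it. These results correspond to the single case $c=y$. Blanc [9] uses randomized improper learners to obtain optimal error under corrupted data.

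Several of our tools are borrowed. Lemma 1 is a variant of defensive forecasting [10] and of online-to-batch multicalibration [11]; see [12] for recent sample-optimal constructions. Appendix C uses the boosting argument of [13]. Omniprediction [14] also post-processes a single forecaster, to obtain guarantees on average losses. The linear majorants in Lemma 2 follow the concavification idea of Bayesian persuasion [15]. The lower bounds use moment matching, as in [16]. The cost of not knowing $\eta$ resembles the price of adaptation in nonparametric estimation [17].

**Discussion.** Our results concern the zero-one loss, and the benchmark is the best deterministic classifier in $\mathcal H$. The lower bounds are worst-case and choose $\alpha$ small. They establish optimality among guarantees that hold for every $\alpha$, and they leave open the exact gap for a fixed $\alpha$.

The results do not conflict with the gains reported in [1]. Those classification experiments train with a surrogate loss, evaluate on one test distribution, and have error rates above $1/3$ in the crowdsourced settings. Annotations may well be valuable when the oracle's error is large, when their vocabulary is small or structured, or when they restrict the adversary to groups that cannot be refined using $x$.

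## A Proof for Empirical Risk Minimization

Let $\eta\le\tau\le1/2$ attain the minimum in (1) for $h$. We claim that, pointwise,

$$(r_{\hat h}-\eta)_+\le\frac{(r_h-\eta)_+}{1-\eta}+r_{\hat h}-r_h .$$

This is immediate if $r_{\hat h}\ge\eta$ or $\hat h(x)=h(x)$. In the remaining case the classifiers disagree, so $r_h\ge1-r_{\hat h}>\eta$. Hence

$$r_h-r_{\hat h}\le2r_h-1\le\frac{r_h-\eta}{1-\eta},$$

where the last step is equivalent to $(1-2\eta)(1-r_h)\ge0$. This proves the claim. Taking expectations and using the AM–GM inequality,

$$R_c(\hat h)-\frac\zeta\alpha\le\eta+\frac{\tau-\eta}{1-\eta}=2-(1-\eta)-\frac{1-\tau}{1-\eta}\le2-2\sqrt{1-\tau}.$$

For equality, take two labels and put $\eta=1-\sqrt{1-\tau}$ and $\rho=2\eta(1-\eta)/(1-2\eta)\le1$.

- Input 1 has mass $\alpha\rho$ and a uniform label. There, $c$ takes two values, under which label 2 has probability $0$ and $1-\eta$ respectively.
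- Input 0 has the remaining mass, which is at least $\alpha$. There, $c$ is constant and label 2 has probability $\eta$.

Let $\hat h$ always predict 1, and let $h$ predict 2 only at input 1. They have the same average error. Direct computation gives $R_c(h)=\eta+\rho(1/2-\eta)=\tau$ and $R_c(\hat h)=\eta+\rho\frac{1-2\eta}{2(1-\eta)}=2\eta$. ∎

## B Derivation of the Hedged Classifier

### B.1 Proof of Lemma 1

Let $\nu=\beta/13$, and fix a finite $1/n$-net of $\Delta$ in $\ell_1$. Start with weights $W_{1,j}=1$. In round $t$, choose for each $x$ a distribution $\pi_t(x)$ on the net such that

$$\max_y\ \mathbb E_{p\sim\pi_t(x)}\sum_jW_{t,j}\langle\phi_j(x,p),e_y-p\rangle\le\frac1n\sum_jW_{t,j}.$$

It exists by the minimax theorem, since against any distribution of $y$ the nearest net point meets the bound. Taking the solution of least norm makes the choice measurable.

On seeing $(x_t,y_t)$, let $z_{t,j}$ and $v_{t,j}$ be the means of $\langle\phi_j(x_t,p),e_{y_t}-p\rangle$ and $\|\phi_j(x_t,p)\|_\infty$ under $\pi_t(x_t)$. Update $W_{t+1,j}=W_{t,j}(1+\nu z_{t,j})$. The final total weight is at most $N(1+\nu/n)^n\le eN$.

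Fix $j$ and drop it from the notation. We have $|z_t|\le2v_t\le2$. Put $D_t=z_t-4\nu v_t$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$\nu\sum_tD_t\le\log(eN).$$

Write $\mathbb E_t$ for the expectation given the past. We have $D_t^2\le9v_t$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. So the partial products of $\exp(\nu\mathbb E_tD_t-\nu D_t-9\nu^2\mathbb E_tv_t)$ form a supermartingale. By Markov's inequality, with probability at least $1-\delta/N$,

$$\nu\sum_t\mathbb E_t[z_t-13\nu v_t]\le\log(eN)+\log(N/\delta).$$

The forecaster draws $t$ uniformly and then draws $p\sim\pi_t(x)$. Divide by $\nu n$ and take a union bound over $j$. ∎

### B.2 Proof of Lemma 2

If $\psi<2/5$, then $g\ge1-2\psi>\psi/2$, so $q=0$. Together with the definition of $q$, this gives

$$qg\le\psi\,\mathbb 1[\psi\ge2/5]\,s^2/4,\qquad(\eta-q)\psi-g\le(\eta-s)\psi. \tag{5}$$

Also $\langle a,p\rangle=\psi+qg$ and $\langle b,p\rangle\ge\psi$. If $j\ne1$, then $\langle b,p\rangle\ge\psi+g\ge1/2$.

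Write $A=\langle a,\mu\rangle$ and $B=\langle b,\mu\rangle$. The left side of property 1 equals $A-B+E$, where

$$E=(\eta-A)_+-(\eta-B)_+ .$$

*Case 1: $j=1$ or $\eta\le q$.* Take $\phi=a-b$. If $\eta\le q$, then $A\ge q\ge\eta$. If $j=1$ and $A<\eta$, then $\mu_1>\mu_2$, because $\mu_2\ge\mu_1$ would force $A\ge1/2$. In that event $B=A-q(\mu_1-\mu_2)\le A$. So $E\le0$ throughout this case. Property 2 follows from $\langle\phi,p\rangle\le qg$ and (5).

*Case 2: $j\ne1$, $\eta>q$ and $p_1\le1/2$.* Take $\phi=a-b+(\eta-q)e_1$. The convex function $(\eta-A)_+$ of $\mu$ equals $\eta-q$ at $e_1$ and vanishes at the other vertices. Hence $E\le(\eta-q)\mu_1$. Since $p_1\le\psi$,

$$\langle\phi,p\rangle\le qg-g+(\eta-q)\psi .$$

As $\psi\ge1/2$, property 2 follows from (5).

*Case 3: $j\ne1$, $\eta>q$ and $p_1>1/2$.* Put $\lambda=(\eta-q)/(1-\eta)\in(0,1-2q]$, and take $\phi=a-b+\lambda(b-\eta\mathbf 1)$. We have $A\ge q+(1-2q)\mu_j\ge q+\lambda\mu_j$, which gives $\eta-A\le\lambda(B-\eta)$. Therefore

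$$E\le\lambda(B-\eta)_+-\lambda(\eta-B)_+=\lambda(B-\eta),$$

and property 1 holds. Next,

$$\langle\phi,p\rangle\le qg+F(g),\qquad F(u)=-u+\lambda(\psi+u-\eta).$$

If $g\le\eta p_1$, then $F(g)\le-g+(\eta-q)\psi$. Moreover $2p_1-1\le g\le p_1/3$, so $\psi\ge2/5$, and (5) gives property 2. If $g>\eta p_1$, then since $F$ is nonincreasing,

$$F(g)\le F(\eta p_1)=-\eta p_1+(\eta-q)\psi\le0,$$

and (5) again gives property 2.

In each case the entries of $\phi$ lie in $[-1,1]$. Finally, $\langle b,p\rangle<2/5$ forces $j=1$ and $q=0$, so $\phi=0$. ∎

### B.3 Proof of Proposition 2

*The learner.* Split the sample into three parts.

The first part selects a finite class $\mathcal H'$, with one classifier for each error pattern on that part. We use the following theorem [18]. For a class of sets of VC dimension $O(d)$, a sample of size $O((d\log(1/\gamma)+\log(1/\delta))/\gamma)$ meets every set of mass above $\gamma$, with probability at least $1-\delta$. Apply it to symmetric differences of error sets, with $\gamma=\alpha\beta$. Every member of $\mathcal H$ then has a representative in $\mathcal H'$ whose error set differs from its own by mass at most $\alpha\beta$. By Sauer's lemma, $\log|\mathcal H'|=O(d\log\frac1{\alpha\beta}+\log\frac2\delta)$.

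The second part runs Lemma 1. For each $h\in\mathcal H'$, write $b=\mathbf 1-e_{h(x)}$ and $U=\{\langle b,p\rangle\ge2/5\}$. The tests are $-\mathbb 1_Ub$ and the vectors of Lemma 2 for all $\eta\in G$ and $s\in S$. Each test vanishes outside its $U$. With the stated sample size, each test therefore satisfies

$$\mathbb E\langle\phi,e_y-p\rangle\le\beta\Pr(U)+\alpha\beta. \tag{6}$$

The third part estimates $m$. The variable $\psi\mathbb 1[\psi\ge2/5]$ lies in $[0,1]$ and has variance at most $\alpha m$. By Bernstein's inequality, the estimate is within $\beta(1+m)$ of $m$. Let $\hat m$ be the point of $G$ nearest to the estimate.

None of these events involves $c$. We assume from now on that they all hold.

*Bounding $m$.* Fix $c$ with $\tau=\tau_c<1/3$. Choose a classifier in $\mathcal H$ with risk at most $\min(\tau+\beta,1/3)$. Round its threshold in (1) up to $\eta\in G$, and let $h\in\mathcal H'$ be its representative. Then

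$$\eta+\tfrac1\alpha\mathbb E(r_h-\eta)_+\le\tau+3\beta. \tag{7}$$

By (6) for the test $-\mathbb 1_Ub$,

$$\alpha(\tau+3\beta-\eta)\ge\mathbb E[\mathbb 1_U(r_h-\eta)]\ge\mathbb E[\mathbb 1_U(\langle b,p\rangle-\eta-\beta)]-\alpha\beta. \tag{8}$$

On $U$ we have $\langle b,p\rangle-\eta\ge1/15\ge2\beta$. So (8) gives $\Pr(U)\le15\alpha$.

The event $\{\psi\ge2/5\}$ lies in $U$, and on it $\langle b,p\rangle-\eta\ge(1-5\eta/2)\psi$. Using (8) again,

$$(1-5\eta/2)\,m\le\tau-\eta+19\beta .$$

Here $1-5\eta/2\ge1/6$ and $\tau-\eta\le(1-5\eta/2)\tau$. Thus both inequalities in (2) hold for $m$. In particular $m\le1/3+O(\beta)$, so $|\hat m-m|=O(\beta)$, and (2) follows.

*Bounding the risk.* Let $\mu$ be the law of $y$ given $(x,c)$. The forecast is independent of $(c,y)$ given $x$, so $\mathbb E\langle\phi,\mu\rangle=\mathbb E\langle\phi,e_y\rangle$. By Jensen's inequality, Lemma 2 and (6),

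$$
\begin{aligned}
\mathbb E(r_{f_s}-\eta)_+&\le\mathbb E(\langle a,\mu\rangle-\eta)_+\\
&\le\mathbb E(r_h-\eta)_++\mathbb E\langle\phi,e_y\rangle\\
&\le\mathbb E(r_h-\eta)_++\alpha m\big(s^2/4+(\eta-s)_+\big)+16\alpha\beta .
\end{aligned}
$$

Combining this with (1) and (7) gives (3). ∎

## C Optimization with an ERM Oracle

For the argument in B.3, it suffices that $\mathbb E\langle\phi,e_y-p\rangle\le\gamma:=\alpha\beta$ for all tests, with $h$ ranging over $\mathcal H$. Start from the uniform forecast $p(x)$ and repeat the following step.

Draw a fresh sample and find the test with the largest empirical value. For fixed $\eta$ and $s$, that value is a sum of terms that depend on $h$ only through $h(x_i)$. So $|G||S|+1$ calls to cost-sensitive ERM find it. Stop if the value is at most $2\gamma/3$. Otherwise replace $p(x)$ by the Euclidean projection of $p(x)+\frac{\gamma}{3K}\phi(x,p(x))$ onto $\Delta$.

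By Natarajan's lemma [19], $\mathcal H$ has at most $(nK^2)^d$ labelings on $n$ points. A sample of polynomial size therefore estimates all test values to within $\gamma/3$. Each update then lowers $\mathbb E\|e_y-p(x)\|_2^2\le1$ by at least $\gamma^2/(9K)$. The procedure stops after at most $9K/\gamma^2$ updates, and at that point every test value is at most $\gamma$. ∎

## D Lower Bound for Annotation

Labels are binary in Appendices D and E. We call the possible outcomes of $c$ *words*. The *value* of a word at input $x$ is $\Pr[y=2\mid x,c]$.

### D.1 Hiding a group

**Lemma 3.** *Fix an integer $\ell\ge1$ and a tolerance $\xi\in(0,1/2]$. There is $\omega=\omega(\ell,\xi)\in(0,1]$ with the following property. Let $x$ be an input with $\Pr[y=2\mid x]=\pi\in[\xi,1/2]$, and let $z\in[0,1]$. For every $M$ there is a randomly chosen law of $c\mid x,y$ on $2M$ words such that*

1. *every word has its value in $[\pi-\xi,\pi+\xi]\cup\{z\}$;*
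2. *with probability tending to 1 as $M\to\infty$, the words of value $z$ carry at least a fraction $\omega$ of the mass of $x$;*
3. *if the construction is applied independently at several inputs, changing their targets $z$ changes the law of the transcript of $N$ adaptive queries by at most $N^{\ell+1}/M^\ell$ in total variation.*

We say that the construction *hides $z$ at $x$*.

*Proof.* Let $L_0,\dots,L_\ell$ be the Lagrange polynomials of the nodes $t_i=\pi+i\xi/\ell$. On $[0,1]$ they are bounded in absolute value by $(\ell/\xi)^\ell$. Put $\kappa=(\xi/\ell)^\ell/(\ell+1)$. Then

$$\Pi_z=\kappa\,\delta_z+\sum_{i=0}^\ell\Big(\frac1{\ell+1}-\kappa L_i(z)\Big)\delta_{t_i}$$

is a probability measure. By Lagrange interpolation, its first $\ell$ moments do not depend on $z$.

Draw $z_1,\dots,z_M$ independently from $\Pi_z$, and let $\sigma=\xi/2$. The word $(v,+)$ has conditional mass $\sigma/M$ and value $z_v$. The word $(v,-)$ has conditional mass $(1-\sigma)/M$ and value $(\pi-\sigma z_v)/(1-\sigma)$, which is within $\xi$ of $\pi$. Each pair averages to $\pi$, so the law of $y\mid x$ is preserved. Property 1 holds, and property 2 holds with $\omega=\sigma\kappa/2$ by the law of large numbers.

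In every query the index $v$ is uniform and independent of the past. The probability of each sign is affine in the corresponding $z_v$. Fix the learner's coins, and consider a transcript in which no index occurs more than $\ell$ times. Its probability is a polynomial of degree at most $\ell$ in each $z_v$, so its mean does not depend on the targets. All other transcripts have total probability at most $\binom N{\ell+1}M^{-\ell}$. ∎

From now on take $M=\lfloor V/2\rfloor$, and fix $\ell$ with $\theta(\ell+1)<\ell$. The distance in property 3 then tends to zero as $V\to\infty$, uniformly over learners.

### D.2 Proof of Theorem 2

Let $\Phi(t)=t+Ct^k$. We choose $m>0$ small and then choose $\xi>0$ small in terms of $m$. Put

$$s=s(m),\qquad\eta=ks/\sqrt2,\qquad g=s/4,\qquad\rho=\frac{2m}{1-g},\qquad\alpha=\frac{\omega(\ell,\xi)}2 .$$

*The instance.* Input 1 has mass $\alpha\rho$, and label 2 has probability $(1-g)/2$ there. It is always split into two fixed words, of values $0$ and $1-\eta$. The second word has total mass $\alpha m/(1-\eta)$.

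Input 0 has the remaining mass, which is at least $1/2$, and label 2 has probability $\xi$ there. With tolerance $\xi$, world A hides $\xi$ at input 0 and world B hides $\eta$. Queries at input 1 have the same law in both worlds, so Lemma 3 bounds the distance between the two transcripts.

The class consists of $h_1$, which always predicts 1, and $h_2$, which predicts 2 only at input 1. Let $q$ be the probability that the learner's classifier predicts 2 at input 1. Its expectations in the two worlds differ by $o(1)$ as $V\to\infty$.

*World A.* Here $\tau_c\le R_c(h_1)\le m+2\xi$. A subpopulation containing all of input 1 gives

$$R_c(f)\ge m+\rho qg\ge m+mqs/2 .$$

Suppose that $\mathbb Eq>s/2$ in world B. Then (4) gives $\mathbb ER_c(f)\ge m+C_\star m^k-o(1)$ in world A. For small $\xi$, this exceeds $\Phi(m+2\xi)$ by a positive amount that does not depend on $V$.

*World B.* Suppose instead that $\mathbb Eq\le s/2$ in world B. We may assume $2\xi\le\eta$. Using the threshold $\eta$ in (1),

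$$\tau_c\le R_c(h_2)\le t:=\eta+m\,\frac{1+g-2\eta}{1-g}=\eta+m\big(1+s/2-2\eta+O(s^2)\big).$$

With probability $1-o(1)$, the hidden group has mass at least $\alpha$. Every prediction has error at least $\eta$ on it. Form a subpopulation from the second word at input 1, and complete it from the hidden group. This gives

$$R_c(f)\ge\eta+m(1-q)\frac{1-2\eta}{1-\eta}.$$

Up to a term that vanishes as $V\to\infty$, we obtain

$$\mathbb ER_c(f)\ge\eta+m\big(1-s/2-\eta-O(s^2)\big)\ge t+m\big(\eta-s-O(s^2)\big).$$

By the equality case of (4), the right side is $t+(1-O(s))\,C_\star\eta^k$. As $m\to0$ we have $m/\eta\to0$, so $t/\eta\to1$. For small $m$, the bound therefore exceeds $\Phi(t)$ by a positive amount that does not depend on $V$.

Let $\varepsilon_0$ be half the smaller of the two margins. Our upper bounds on $\tau_c$ hold for every realization of the random law of $c$, and they are below $\tau_0$ for small $m$. Since $\Phi$ is increasing, some realization in one of the two worlds proves the theorem. ∎

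## E Proof for Expert Advice

In this appendix $k=k_J$. For $m\in[0,1]$ and $0\le j\le J$, define

$$\gamma_j=\frac{1-(3-k)(k/2)^j}{k-2},\qquad\eta_j(m)=m^{\gamma_j}.$$

The exponents decrease from $\gamma_0=1$ to $\gamma_J=1/(k-1)$, and they satisfy $1+2\gamma_j=k\gamma_{j-1}$. Hence

$$m=\eta_0\le\dots\le\eta_J,\qquad m\eta_j^2=\eta_{j-1}^k,\qquad m=\eta_J^{k-1}. \tag{9}$$

### E.1 Proof of Theorem 3(a)

Let $s_j(m)=\min(\eta_j(m),1/3)$. Apply Proposition 2 with $S=\bigcup_{j=1}^Js_j(G)$. Write $s_j=s_j(\hat m)$, and output $f^{(j)}=f_{s_j}$. Assign $\tau=\tau_c$ to the least $j\ge1$ with $\tau\le s_j$, or to $J$ if there is none. By (2), the threshold in (3) satisfies $\eta\le\tau+O(\beta)$.

Suppose that $\tau\le s_j$. Then $\eta_{j-1}(\hat m)\le\tau+O(\beta)$, by (2) if $j=1$ and by the minimality of $j$ otherwise. By (3) and (9), the excess risk is at most $\hat ms_j^2/4+O(\beta)\le\tau^k+O(\beta)$.

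Suppose instead that $\tau>s_J$. Then $s_J=\eta_J(\hat m)$, so $\hat m\le\tau^{k-1}$. The excess risk is at most $\hat m(s_J^2/4+\tau-s_J)+O(\beta)\le\tau^k+O(\beta)$. ∎

### E.2 Proof of Theorem 3(b)

Let $\omega=\omega(\ell,1/8)$. Choose $m>0$ so small that $(J+1)\eta_J\le\min(\tau_0,1/4)$, where $\eta_j=\eta_j(m)$. Put

$$\xi=m/2,\qquad\alpha=\omega(\ell,\xi)/2,\qquad g_j=\omega\eta_j/4,\qquad n_j=\lceil8Jm\eta_j^{1-k}\rceil .$$

By (9), $m\eta_j^{1-k}\ge1$. Writing $\Gamma_j=\omega\eta_j^k/(64J)$, we therefore have

$$\Gamma_j\le mg_j/n_j\le2\Gamma_j. \tag{10}$$

*The instance.* For $j=1,\dots,J$, the block $X_j$ has $n_j$ inputs. Each has mass $\alpha m/n_j$, and label 2 has probability $(1-g_j)/2$ at each. Input 0 has the remaining mass, which is at least $1/2$, and label 2 has probability $\xi$ there. The class contains $h_0$, which always predicts 1. For each input $u\ne0$ it also contains $h_u$, which predicts 2 only at $u$.

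There is one world for each input $u$. Its *scale* is $i=0$ if $u=0$, and otherwise the index $i$ with $u\in X_i$. World $u$ applies Lemma 3 as follows.

- At input 0 it hides $\eta_i$, with tolerance $\xi$.
- If $u\ne0$, it hides $0$ at $u$, with tolerance $1/8$.
- At every other input it hides that input's own label probability, with tolerance $1/8$.

*Excess risk in world $u$.* The conditional errors of $h_u$ are at most $\eta_i$ at input 0, and at least $1/4\ge\eta_i$ elsewhere. So

$$\tau_c\le\eta_i+\tfrac1\alpha\mathbb E\big[\mathbb 1[x\ne0](r_{h_u}-\eta_i)\big]\le(J+1)\eta_i. \tag{11}$$

For a classifier $f$, let $q_x$ be its probability of predicting 2 at $x$, and let $\bar q_j$ be the mean of $q_x$ over $X_j$. Its average error at $x\in X_j$ is $(1-g_j)/2+q_xg_j$.

Assume that property 2 of Lemma 3 holds at inputs 0 and $u$. Form a subpopulation from all the blocks. If $u\ne0$ and $q_u<\eta_i$, remove a fraction $\omega$ of input $u$ from among the words of value 0, where $f$ has error $q_u$. Complete the subpopulation from the hidden group at input 0, where every prediction has error at least $\eta_i$. Comparing with the first bound in (11), and dropping nonnegative terms,

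$$R_c(f)-\tau_c\ge\frac m{n_i}\big(\omega(\eta_i-q_u)_+-g_i\big)+m\sum_{j>i}\bar q_jg_j. \tag{12}$$

The first term is absent when $i=0$.

*No list covers every scale.* Say that $f$ *fits* world $u$ if the right side of (12) is below $\Gamma_i$. Say that $f$ is *heavy at $j$* if $\bar q_j\ge\eta_j/(4J)$. We make two observations.

- If $i\ge1$ and $q_u<\eta_i/2$, the first term of (12) is at least $mg_i/n_i\ge\Gamma_i$. So $f$ does not fit.
- If $f$ is heavy at some $j>i$, then by (9) the sum in (12) is at least $\omega m\eta_j^2/(16J)\ge4\Gamma_i$. By (10) the first term is at least $-2\Gamma_i$. So $f$ does not fit.

Take any list of $J$ classifiers. Suppose that at every scale, more than half of the worlds are fitted by some member. For each $i\ge1$, one member then fits at least $n_i/(2J)$ worlds of scale $i$. By the two observations, this member is heavy at $i$ and at no larger index. The member that fits world 0 is heavy nowhere. These $J+1$ members are distinct, which is a contradiction.

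So for every list there is a scale at which at least half of the worlds are fitted by no member. Draw a scale uniformly, and then a world of that scale uniformly. By Lemma 3, the laws of the learner's list in different worlds are within $o(1)$ of each other. With probability at least $1/(2J+2)-o(1)$, no member fits and (12) is valid. On this event, (11) shows that every member has

$$R_c(f)-\tau_c\ge\Gamma_i\ge\frac{\omega}{128J(J+1)^3}\,\tau_c^k+\frac{\Gamma_0}2 .$$

The coefficient of $\tau_c^k$ depends only on $J$ and $\theta$. Take it as $C$, take $\varepsilon_0=\Gamma_0/2$, and fix a world and a realization of $c$ by averaging. ∎
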